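# Streaming k-means as fast as the stream can be read

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a one-pass algorithm for k-means that spends $O(d)$ time on each arriving point in the worst case, and only $O(s)$ time if points have at most $s$ nonzero coordinates. The hidden constant does not depend on $k$, the accuracy $\varepsilon$, or the stream length $n$. The algorithm maintains an $\varepsilon$-coreset whose size is independent of $n$ and optimal up to a factor $\mathrm{polylog}(k/\varepsilon)$. A variant with the same update time serves sliding windows of every length, and its memory is larger by essentially one logarithmic factor. There are two ingredients: a linear-time batch algorithm that finds points which can safely be doubled or deleted on a coin toss, and a proof that the error from such tosses does not accumulate.

## 1 Introduction

A streaming algorithm must fit in memory, and it must finish with each point before the next one arrives. For k-means the first requirement is by now well understood. This paper concerns the second.

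Ailon, Jaiswal and Monteleoni [AJM09] combined k-means++ and a bi-criterion variant in a hierarchy of buffers. With memory $n^\alpha$, their main theorem gives an $O(c^{1/\alpha}\log k)$-approximation in total time $O(dnk^2\log n\log k)$. They also single out the time per item as a key measure of a streaming algorithm. The best bound we know of is due to Cohen-Addad, Wang, Woodruff and Zhou [CWWZ25]. They maintain an $\varepsilon$-coreset in $\tilde O(dk/\varepsilon^4)$ words with *amortized* update time $d\log k\cdot\mathrm{polylog}\log(n\Delta)$, where $\Delta$ bounds the coordinates.

We reduce the update time to the time needed to read the point, and the bound holds for every update and every outcome of the coins. Let
$$K=k\varepsilon^{-2}\min(\sqrt k,\varepsilon^{-2}).$$
Our algorithm stores $K\,\mathrm{polylog}(k/\varepsilon)$ weighted points, which form an $\varepsilon$-coreset (Theorem 3.3). Any batch $b$-approximation therefore becomes a one-pass $(1+O(\varepsilon))b$-approximation. With $\tilde O(K\log(nd\Delta))$ stored points and the same update time, we can also return a coreset for any window of recent points (Theorem 3.6).

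Our only summarizing operation is to double or delete a point on a fair coin toss. Section 2 finds many points for which this is safe, in linear time. Section 3 uses a hierarchy of logarithmic depth in $k/\varepsilon$ to slow the stream down, until brute force is affordable. The results are asymptotic: the constants and polylogarithmic factors are large, and we report no experiments.

### 1.1 Related work

The hierarchy of buffers goes back to [GMMM+03] and was applied to coresets in [HM04]. A constant approximation with $O(k\log n)$ stored points appears in [BMO+11]. The dependence of the memory on $n$ was reduced in [CWZ23] and removed, when counted in words, in [CWWZ25, WWXZ26]. Those papers also treat other powers of the distance and give finer bounds in bits. Offline, [DSS24] builds coresets in $\tilde O(nd)$ time.

Coresets of size $\tilde O(K)$ exist [CLS+22, BCP+24], and this is optimal up to polylogarithmic factors in unrestricted dimension [HLW24, HHLX26]. For sliding windows, [WZZ23] stores $k\varepsilon^{-4}\mathrm{polylog}(n\Delta/\varepsilon)$ points. We know of no earlier window algorithm whose update time is independent of $k$.

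We borrow several ideas. Repeated resampling with a martingale analysis comes from graph sparsification [KL13, KPPS17]. Our notion of safety is modelled on the radii of Mettu and Plaxton [MP03], and our choice of scale by sampling follows [MP04, HR15]. The hashing combines CountSketch [CCF02], shifted grids [DIIM04], and a data-dependent second stage in the spirit of [AINR14]. Spreading batch work over later updates is classical [OL81]. Treating windows in reverse arrival order is from [BDM+20, WZZ23], and counting heavy cells is from [FS05]. Appendix A.3 adapts the chaining trade-off of [CLS+22, BCP+24] to our sampling probabilities.

#### 1.1.1 Preliminaries

Points lie in $\{-\Delta,\dots,\Delta\}^d$ and are given as lists of at most $s\ge1$ nonzero coordinates. For dense data, $s=d$. Repeated points count as distinct, and the stream is fixed in advance. We use a word RAM with $\Theta(\log(nd\Delta k/(\varepsilon\delta)))$-bit words, where $\delta$ is the failure probability. Arithmetic and drawing a uniform integer take constant time, as does finding the leading bit of a word [FW93].

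Write $B(x,r)$ for the closed Euclidean ball, and $D(x,C)$ for the distance from $x$ to a set $C\subset\mathbb R^d$. For weights $w$, let $w(Y)$ be the total weight in $Y$, and let
$$\phi_C(w)=\sum_xw(x)D(x,C)^2,\qquad \mathrm{OPT}(w)=\min_{|C|\le k}\phi_C(w).$$
We use the same notation for sets, with unit weights unless the set is weighted.

**Definition 1.1 (Coreset).** Weights $w\ge0$ on $X$ form an $\varepsilon$-coreset if $|\phi_C(w)-\phi_C(X)|\le\varepsilon\phi_C(X)$ for every set $C$ of at most $k$ centers.

**Definition 1.2 (Toss, safe point).** To *toss* $x$ is to replace $w(x)$ by $2w(x)$ or by $0$, with equal probability. A point $x$ of positive weight is *safe* for $w$ if, for some $r\ge0$,
$$w(B(x,r))\ge Tw(x)\qquad\text{and}\qquad kT\,w(x)\,r^2\le \mathrm{OPT}(w).$$

A point that is safe within a subset is also safe in the whole weighted set. For $0<\varepsilon,\delta\le1/2$, our parameters are
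$$\ell=\Big\lceil c_0\log\frac{k}{\varepsilon\delta}\Big\rceil,\quad T=\lceil \ell^7K/k\rceil,\quad m=1024\,\ell^6kT,\quad R=3072,\quad N=100R\ell m .$$
The constant $c_0$ is chosen last and is sufficiently large. Hidden constants in the proofs do not depend on it. Since $\log N=O(\ell/c_0+\log\ell)$, we may use $N^{O(1)}\le2^\ell$ and $N^{O(1)}e^{-\Omega(\ell)}=e^{-\Omega(\ell)}$.

## 2 Halve: finding safe points in linear time

We first need to group nearby points in $O(s)$ time each, which rules out a dense random projection. Let $\Pi$ be an $\ell\times d$ matrix in which each column independently has one random sign, placed in a uniformly random row. Let $\mathrm{tail}(v)$ be the norm of $v$ after its $\ell$ largest entries in absolute value are removed.

**Lemma 2.1.** *For every $v$, $\mathbf E\|\Pi v\|_1\le\sqrt\ell\,\|v\|$, and $\|\Pi v\|_\infty\ge \mathrm{tail}(v)/(2\ell)$ with probability $1-e^{-\Omega(\ell)}$.*

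*Proof.* The first claim follows from $\mathbf E\|\Pi v\|^2=\|v\|^2$. For the second, let $t=\mathrm{tail}(v)>0$ and give coordinate $i$ mass $v_i^2$. Deal the coordinates in decreasing order of mass, round-robin, into $\ell$ piles. Each pile has mass at least $t^2/\ell$.

Call a row heavy if it receives mass at least $t^2/(2\ell^2)$. The other rows together have mass below $t^2/(2\ell)$, so every pile has more than half its mass in heavy rows. For a fixed set of at most $\ell/16$ rows, this has probability at most $8^{-\ell}$, by Markov's inequality and independence of the piles. Hence more than $\ell/16$ rows are heavy with probability at least $1-4^{-\ell}$.

By the Paley–Zygmund inequality, a sum $Z$ with random signs has $Z^2\ge\mathbf EZ^2/2$ with probability at least $1/12$. So each heavy row independently reaches absolute value $t/(2\ell)$ with probability at least $1/12$. □

Thus $\Pi$ detects a large difference unless it is concentrated on a few coordinates. A second stage deals with those coordinates. Below, floors and shifts apply coordinatewise.

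> **Algorithm 1: Partition$(P,r)$**, for $|P|=m$ and an integer $r\ge0$
>
> 1. If $r=0$, group identical points and stop. Otherwise let $g=400\ell r$ and $\tau=2\ell g$. Draw $\Pi$, and draw $b,b'$ uniformly from $\{0,\dots,g-1\}$.
> 2. Group the points by the label $\lfloor(\Pi x+b)/g\rfloor$.
> 3. In each group fix a member $y$. For each member $x$, obtain $x'$ from $x-y$ by moving every coordinate by $\tau$ towards zero, stopping at zero.
> 4. Split each group by the label $\lfloor(x'+b')/g\rfloor$.

To group by labels, let $U$ bound the entries of all differences of labels, and draw a uniform vector $a$ modulo $Um^3$. Give label $z$ the fingerprint $\lfloor(\langle a,z\rangle\bmod Um^3)/U\rfloor$, and radix sort the fingerprints in $O(m)$ time. For $z\ne z'$, the residue of $\langle a,z-z'\rangle$ is uniform on the multiples of a divisor of $Um^3$ that is at most $U$. So two distinct labels collide with probability at most $3/m^3$.

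**Lemma 2.2.** *Partition takes $O(ms)$ time. There is an event $E$ of probability at least $0.9$ on which all parts have diameter at most $\ell^3r$. Moreover, if $\|x-z\|\le r$, then $\Pr[E\text{ holds and }x,z\text{ are separated}]\le1/200$.*

*Proof.* Zero entries receive label zero, so all labels have $O(s)$ nonzeros. We generate entries of $\Pi$ and $a$ only at indices that occur, using scratch arrays of length $d+\ell$. This gives the time bound.

Let $E$ say that distinct labels get distinct fingerprints, and that the lower bound of Lemma 2.1 holds for all differences of points of $P$. A union bound gives $\Pr[E]\ge0.9$. The case $r=0$ is now clear.

Otherwise, on $E$, each $x$ in the group of $y$ has $\mathrm{tail}(x-y)\le\tau$. Thus $x'$ has at most $\ell$ nonzeros, and $\|x-y-x'\|\le\tau\sqrt{\ell+1}$. Two points of one final part are therefore within
$$2\tau\sqrt{\ell+1}+g\sqrt{2\ell}=O(\ell^{5/2}r)\le\ell^3r .$$

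A random shift separates integer vectors $u,v$ with probability at most $\|u-v\|_1/g$. By Lemma 2.1, step 2 separates $x,z$ with probability at most $1/400$. Now condition on an outcome of step 2 that is compatible with $E$ and keeps them together. Step 3 is a contraction, so $\|x'-z'\|_1\le\sqrt{2\ell}\,r$. Hence step 4 separates them with probability at most $1/400$. □

Next we choose the scale $r$. A *block* is a list of $m$ points of equal weight, in arrival order. For a block $P$, we take $\mathrm{OPT}(P)$ with unit weights.

> **Algorithm 2: Select$(P)$**
>
> 1. Draw a sample $Q$ of $k\ell$ points and a further $\ell$ probes, uniformly and independently from $P$. Let $\rho$ be the $\lceil\ell/2\rceil$-th smallest distance from a probe to $Q$. Round $\rho$ up to a power of two $r$, with $r=0$ if $\rho=0$.
> 2. Run Partition$(P,r)$. Cut each part into groups of $2T$ points, ignoring remainders.
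> 3. Keep the groups whose members all lie within $\ell^3r$ of their first member. Return the $T$ earliest points of each kept group.

Call a run *sound* if $r^2\le256\,\mathrm{OPT}(P)/m$.

**Lemma 2.3.** *Select takes $O(ms)$ time, and:*

1. *a sound run returns only safe points;*
2. *the run is sound with probability $1-e^{-\Omega(\ell)}$;*
3. *with probability at least $1/3$, it returns at least $m/32$ points.*

*Proof.* Step 1 takes $O(k\ell^2s)$ time and the rest takes $O(ms)$.

(1) A returned point has $T$ later points of its own weight within distance $2\ell^3r$. Soundness gives $kT(2\ell^3r)^2\le\mathrm{OPT}(P)$.

(2) Let $r_0^2=16\,\mathrm{OPT}(P)/m$. All but $m/16$ points lie within $r_0$ of an optimal center, and these form at most $k$ sets of diameter at most $2r_0$. The sets smaller than $m/(16k)$ hold at most $m/16$ points in total. The sample $Q$ meets all the others, except with probability $ke^{-\ell/16}$. In that case each probe is within $2r_0$ of $Q$ with probability at least $7/8$. Hoeffding's inequality then gives $r\le2\rho\le4r_0$ with probability $1-e^{-\Omega(\ell)}$.

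(3) Let $\rho(x)$ be the least radius of a ball about $x$ containing $4T$ points of $P$. Let $\rho^*$ be the $(m/4)$-th smallest of these radii. A probe $z$ satisfies
$$\Pr[D(z,Q)<\rho^*]\le\Pr[\rho(z)<\rho^*]+\Pr[D(z,Q)<\rho(z)]\le\tfrac14+\tfrac{4Tk\ell}{m}\le0.3 .$$
By Markov's inequality, $r\ge\rho^*$ with probability at least $0.4$.

Condition on such an $r$, and fix $m/4$ points that each have $4T$ points within distance $r$. For each of them, Lemma 2.2 and Markov's inequality bound by $1/100$ the probability that $E$ holds and its part has fewer than $2T$ points. So with probability at least $0.9-1/50$, the event $E$ holds and parts of size at least $2T$ contain at least $m/8$ points. Complete groups cover at least half of each such part, and all of them are kept. Finally, $0.4\cdot0.88>1/3$. □

> **Algorithm 3: Halve$(S)$**
>
> Repeat $R$ times, stopping once $|S|\le N$:
>
> 1. For each weight, cut the points of that weight into consecutive blocks, ignoring remainders.
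> 2. Run Select independently on every block.
> 3. Toss all returned points, and remove those of weight zero.

We say that Halve *fails* if some run of Select is unsound, or if more than $N$ points remain at the end.

**Theorem 2.4.** *Let $S$ have at most $2N$ points, with weights in $\{1,2,4,\dots,2^{R(\ell-1)}\}$. Then Halve always takes $O(Ns)$ time and multiplies no weight by more than $2^R$. It fails with probability $e^{-\Omega(\ell)}$. Until an unsound run occurs, every tossed point was safe when it was selected.*

*Proof.* At most $2R\ell$ distinct weights ever occur, so step 1 is a counting sort on exponents. A round with $|S|>N$ has $b\ge N/(2m)\ge\ell$ blocks. By Lemma 2.3, each block independently loses at least $m/64$ points with probability at least $1/6$. By a Chernoff bound, at least $b/12$ blocks do so, except with probability $e^{-b/48}$. Even $b/24$ such blocks remove $N/R$ points, so $R$ rounds suffice. Lemma 2.3 and a union bound complete the proof. □

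## 3 A single pass algorithm with optimal update time

### 3.1 Safe tosses do not accumulate error

A *tossing process* on $X$ starts from unit weights and runs for a bounded number of steps. Each step is chosen using the past and any additional randomness. It either tosses one point with a fresh coin, or permanently declares some points *spoiled*. Spoiling is a device of the analysis, used to absorb the rare failures of Halve. Let $\omega^*(x)$ be the weight of $x$ at the moment it is spoiled, or $0$ if it never is.

**Theorem 3.1.** *Suppose that*

- *(a) every point tossed while unspoiled was safe at some moment since it acquired its present weight, and*
- *(b) $\mathbf E\,\omega^*(x)\le\varepsilon\delta/(1000k)$ for every $x$.*

*Then, with probability at least $1-\delta$, the final weights form an $\varepsilon$-coreset of $X$, even after any set of spoiled points is deleted.*

The proof is in Appendix A.2. It shows that safe tosses never push a weight beyond a cap determined by $X$ alone. The adaptive process is then a conditional expectation of one independent sample. No union bound over time is needed, which is why $n$ does not appear.

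### 3.2 Using Halve in a shallow hierarchy

Halve relies on there being few distinct weights. At the top of the hierarchy we use a slower rule that works for arbitrary weights.

**Lemma 3.2.** *Let $S$ be a weighted set with $|S|\ge8kT$. Let $r(x)$ be the least radius of a ball about $x$ containing $T$ points of weight at least $w(x)$, or $\infty$ if there is none. Then any minimizer of $w(x)r(x)^2$ is safe, and one can be found in $O(|S|^2s)$ time.*

*Proof.* Let $C^*$ be optimal for $S$. At least half of the points $y$ have $w(y)D(y,C^*)^2\le2\,\mathrm{OPT}(S)/|S|$, and some $T$ of these share a center. The lightest of those $T$ points, $x$, satisfies
$$w(x)r(x)^2\le8\,\mathrm{OPT}(S)/|S|\le\mathrm{OPT}(S)/(kT).$$
Each $r(x)^2$ is found by linear-time selection. Our weights are powers of two stored as exponents, so the products can be compared in constant time. □

> **Algorithm 4: Streaming k-means**
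>
> 1. Every $N$ consecutive arrivals, with unit weights, form a batch of level $0$.
> 2. For $j=1,\dots,\ell$: when two batches of level $j-1$ are ready, run Halve on their union. If more than $N$ points remain, discard them all. The result, possibly empty, is a batch of level $j$.
> 3. Maintain a store $S$, initially empty. When a batch of level $\ell$ is ready, repeat $4N$ times: if $|S|>N$, toss the point of $S$ given by Lemma 3.2. Then add the batch to $S$ if $|S|\le N$, and otherwise discard the batch.
> 4. On a query, return all points held at any level or in $S$, with their current weights.

**Time and memory.** Call $N$ consecutive arrivals an epoch. A call at level $j$ starts once every $2^j$ epochs. We spread its work evenly over the next $2^j$ epochs and release its result at the end of that period. Step 3 takes $O(N^3s)=O(2^\ell s)$ time, which we spread over $2^\ell$ epochs. The work in one epoch is therefore
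$$\sum_{j\le\ell}O(Ns/2^j+1)+O(s)=O(Ns).$$
We perform $O(s)$ of it per arrival. This schedule does not depend on the coins. The store and each level hold $O(N)$ points and use $O(Ns+d)$ words.

**Analysis.** Let $X$ be the first $n$ points. For the analysis, points that have not yet arrived have weight $1$, and discarded points keep their last weight. Spoil all points of a call to Halve as soon as that call fails, and spoil every discarded batch. This is a tossing process. It satisfies (a) by Theorem 2.4 and Lemma 3.2.

For (b), the weight of $x$ is a martingale with mean $1$, and $x$ enters at most one call per level. Given the past, that call fails with probability $e^{-\Omega(\ell)}$ and multiplies the weight by at most $2^R$. The store never exceeds $2N$ points. So step 3 discards a batch only if fewer than $N$ of its $4N$ tosses are deletions, which has conditional probability at most $e^{-N/2}$. The weights in the waiting batch do not change meanwhile. Hence
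$$\mathbf E\,\omega^*(x)\le\ell\,2^Re^{-\Omega(\ell)}+e^{-N/2}\le\varepsilon\delta/(1000k).$$
Theorem 3.1 now gives our main result.

**Theorem 3.3.** *Algorithm 4 makes one pass and always spends $O(s)$ time per point. It stores $O(K\log^{15}(k/(\varepsilon\delta)))$ points and uses $O((sK+d)\log^{15}(k/(\varepsilon\delta)))$ words. For every $n$, with probability at least $1-\delta$, the points held after $n$ arrivals form an $\varepsilon$-coreset of those arrivals.*

To obtain $k$ centers, run any weighted batch $b$-approximation on the stored points at query time. The resulting ratio is $b(1+\varepsilon)/(1-\varepsilon)$.

**Corollary 3.4.** *Without a common bound $s$, the same coreset guarantee holds with $dK\,\mathrm{polylog}(dk/(\varepsilon\delta))$ words and worst-case time $O(1+\mathrm{nnz}(x))$ for each point $x$, where $\mathrm{nnz}(x)$ counts its nonzero coordinates.*

*Proof.* Run one copy for each $s=1,2,4,\dots,2^{\lceil\log_2d\rceil}$, dividing $\delta$ among them. Send $x$ to the first copy with $s\ge\mathrm{nnz}(x)$, and advance only that copy. A union of coresets is a coreset of the union. □

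### 3.3 Sliding windows at the same speed

Now let a query ask for a coreset of some suffix of the points seen so far. Let $n$ be a known bound on the stream length, and put $H=\lceil\log_2(16nd\Delta/\delta)\rceil$. Enlarge $\ell$ to $\lceil c_0\log(kH/(\varepsilon\delta))\rceil$, define $T$ and $m$ from it as before, and set $N=100R\ell mH$. The earlier proofs hold with these parameters.

We keep arrival times, and answer a query with the stored points that lie in the window. The algorithm halts if a weight ever reaches $n/\delta$. The total weight is a martingale with mean at most $n$, so halting has probability at most $\delta$.

For a weighted sequence $S$, let $S_x$ consist of $x$ and all later points. Call $x$ *forward safe* if it is safe in $S_x$. Such a point is safe in every window that contains it. It therefore suffices to toss only forward safe points.

**The change to Halve.** Call a block a *record* if its scale $r$ exceeds the scales of all later blocks of the same weight. We omit the tosses in records. Any other block has $r\le r'$ for the scale $r'$ of a later block $P'$ of equal weight. If the run on $P'$ is sound, then $r^2\le256\,\mathrm{OPT}(P')/m$. The proof of Lemma 2.3(1) then shows that the returned points are forward safe.

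There are at most $H$ possible scales. So among the $b\ge N/(2m)$ blocks, at most $2R\ell H\le b/25$ are records. Draw coins for all blocks, and ignore those drawn for records. Since $b/12-b/25\ge b/24$, the proof of Theorem 2.4 still applies.

**The change to the store.** The following lemma replaces Lemma 3.2.

**Lemma 3.5.** *Let $S$ be a subsequence of the stream with $N<|S|\le2N$ and positive integer weights at most $n/\delta$. Then for some $x\in S$ and $r\ge0$,*
$$w(B(x,r)\cap S_x)\ge Tw(x)\qquad\text{and}\qquad kT\,w(x)\,r^2\le\mathrm{OPT}(S_x)/\ell .$$

*Proof.* Suppose not. The conclusion then also fails in every subsequence of $S$. Mendel and Naor [MN07] show that, for $0<\gamma<1$, every $q$-point metric space has a subset of at least $q^{1-\gamma}$ points that embeds in an ultrametric with distortion $O(1/\gamma)$. We may therefore pass to at least $N/2$ points carrying an ultrametric $u$ with
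$$\|x-y\|\le u(x,y)\le\kappa\|x-y\|,\qquad\kappa=O(\ell).$$
If some points coincide, perturb them and pass to the limit. Insert these points from newest to oldest. Below, masses and OPT refer to the points inserted so far.

While $\mathrm{OPT}=0$, there are at most $k$ locations. Taking $r=0$ shows that each point after the first at a location multiplies the mass there by more than $1+1/T$. This accounts for $O(kTH)$ points.

Afterwards, $1/2\le\mathrm{OPT}\le2^{O(H)}$. Let $F$ be $\mathrm{OPT}/(k\ell)$ rounded down to a power of two. At an insertion, we first raise $F$ to its new value by successive doublings, and then add the mass. Thus $\mathrm{OPT}\le2k\ell F$ throughout. A *phase* is a period of constant $F$, and there are $O(H)$ phases.

The closed $u$-balls of radii $2^j$ form a tree with one level for each $j$. Give a node $v$ of radius $r_v$ the *value* $w(v)r_v^2$. Call it *heavy* if its value is at least $F$, and *light* otherwise. Since $k\ell\le n$, we can use $O(H)$ levels so that the root is always heavy and the bottom nodes are always light. A parent has at least four times the value of a child.

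For pairwise disjoint nodes $v$, the Euclidean neighborhoods of radii $r_v/(2\kappa)$ are disjoint, and at most $k$ of them contain an optimal center. Consequently:

(∗) After removing at most $k$ nodes, any family of disjoint nodes has total value at most $4\kappa^2\mathrm{OPT}=O(k\ell^3F)$.

The heavy nodes thus form a subtree with $O(k\ell^3)$ leaves and $O(k\ell^3H)$ nodes. Doubling $F$ can make only the leaves of this subtree light. So nodes turn heavy $O(k\ell^3H)$ times in all.

After inserting $x$, let $p$ be the lowest heavy node containing $x$, and let $v$ be its child containing $x$. If $Tw(x)r_p^2\le F$, then $w(p)\ge F/r_p^2\ge Tw(x)$, so $x$ and $r_p$ satisfy the lemma. Hence $w(x)r_v^2>F/(4T)$. Charge $x$ to $v$. As $v$ is light when charged, it receives at most $4T$ charges in a phase.

Charges to nodes that turn heavy later in the same phase therefore total $O(kT\ell^3H)$. The other nodes charged in a phase end it light, with heavy parents, so they are disjoint. By (∗) they receive $O(kT\ell^3)$ charges in that phase. Altogether there are $O(kT\ell^3H)<N/2$ points, a contradiction. □

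To find a forward safe point, compute for each $x$ a number $A_x$ with $\mathrm{OPT}(S_x)\le A_x\le\ell\,\mathrm{OPT}(S_x)$. Single-swap local search over the input points, stopped when no swap gains an $\Omega(1/k)$ fraction of the cost, is a deterministic constant-factor approximation [GT08]. It makes $O(kH)$ swaps here, because costs are integers bounded by $2^{O(H)}$.

Then search all $x$ and all interpoint distances $r$ for the conditions of Lemma 3.5, with $A_x$ in place of $\mathrm{OPT}(S_x)$. A solution exists, and every solution is forward safe. This takes $N^{O(1)}s\le2^\ell s$ time and $O(Ns+d)$ words, so the schedule is unchanged.

Fix a window $X$, and regard tosses outside $X$ as additional randomness. Conditions (a) and (b) of Theorem 3.1 hold as in Section 3.2. Halving $\delta$ to allow for halting, we obtain the following.

**Theorem 3.6.** *On streams of at most $n$ points, there is a one-pass algorithm that always spends $O(s)$ time per point and stores*
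$$K\cdot\log(nd\Delta)\cdot\mathrm{polylog}\frac{k\log(nd\Delta)}{\varepsilon\delta}$$
*points. For every query time and window length, with probability at least $1-\delta$, the stored points in the window form an $\varepsilon$-coreset of the window.*

For an endless stream and windows of length at most $n/2$, use two staggered copies, each restarted after $n$ arrivals. A summary of this kind needs $\Omega(\log n)$ points, since windows of lengths $1,4,16,\dots$ require different total weights.

## A Appendix

### A.1 Future work

We have not optimized the exponent 15 in Theorem 3.3. We also leave open whether the same update time is possible when arbitrary points may be deleted.

### A.2 Proof of Theorem 3.1

Write $\phi_C=\phi_C(X)$, $\mathrm{OPT}=\mathrm{OPT}(X)$ and $F=\mathrm{OPT}/k$. Let $A\subset\mathbb R^d$ minimize $\phi_A+F|A|$ over nonempty finite sets. Then $|A|\le2k$ and $\phi_A\le2\,\mathrm{OPT}$. Assign each $x$ to a nearest $a(x)\in A$, and put $D(x)=\|x-a(x)\|$. Let $X_a$ be the cluster of $a$, and let $n_a=|X_a|$. If $\mathrm{OPT}=0$, take $A$ to be the distinct locations and read $0/0$ as $0$.

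Let $B_x=X\cap B(x,D(x)/4)$. Minimality of $A$ gives
$$n_a\|a-a'\|^2\ge F\quad(a\ne a'\in A),\qquad |B_x|\,D(x)^2\le2F.\tag{1}$$
Indeed, $a$ is the centroid of $X_a$, so reassigning $X_a$ to $a'$ costs exactly $n_a\|a-a'\|^2$. Adding $x$ to $A$ saves at least $(9/16-1/16)D(x)^2$ on each point of $B_x$.

Put $\sigma(x)=\max(1/n_{a(x)},\,D(x)^2/F)$, so that $\sum_x\sigma(x)\le4k$. For $|C|\le k$, the triangle inequality and $(u+v)^2\le2u^2+2v^2$ give
$$\sum_an_aD(a,C)^2\le6\phi_C,\qquad D(x,C)^2\le14\,\sigma(x)\,\phi_C.\tag{2}$$

The *cap* $W(x)$ is the least of $1,2,4,\dots$ with $W(x)\sigma(x)>200/T$. Thus
$$\sum_x1/W(x)\le kT,\qquad W(x)\sigma(x)\le400/T\ \text{ whenever }W(x)>1.\tag{3}$$
Define two convex functions of the weights:
$$\mathrm{err}(w)=\sup_{|C|\le k,\ \phi_C>0}\frac{|\phi_C(w)-\phi_C|}{\phi_C},\qquad\beta(w)=\max_a\Big|\frac{w(X_a)}{n_a}-1\Big| .$$

**Lemma A.1.** *Let the $\mu(x)$ be independent, equal to $W(x)$ with probability $1/W(x)$ and to $0$ otherwise. Then $\|\beta(\mu)\|_{L_{2\ell}}=O(\sqrt{\ell/T})$ and $\|\mathrm{err}(\mu)\|_{L_\ell}\le\varepsilon/4$.*

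We prove this in Appendix A.3.

**Coupling.** Let $\omega_t$ be the weights after step $t$. Let $\mu_t(x)$ follow $\omega_t(x)$ until $x$ is spoiled or reaches its cap, and then stay fixed. After the process ends, extend $\mu_t$ by tossing each point until its weight is $0$ or $W(x)$.

The coins that affect $\mu_t(x)$ can be drawn in advance as a private stack for $x$. The terminal weight is $W(x)$ exactly when the first $\log_2W(x)$ of them are all doublings. So $\mu_t$ is a martingale whose terminal value has the law of $\mu$.

**Good events.** We claim that, with probability at least $1-\delta$, the following hold at all times.

*(E1) $\mathrm{err}(\mu_t)\le\varepsilon/2$ and $\beta(\mu_t)\le1$.* By convexity, Doob's maximal inequality and Lemma A.1, this fails with probability at most $2\cdot2^{-\ell}$.

*(E2) $Z_t:=\sum_{x\text{ spoiled by time }t}(\omega_t(x)+\omega^*(x))\,\sigma(x)\le\varepsilon/28$.* This sum is a nonnegative submartingale. By (b), its final mean is at most $8\varepsilon\delta/1000$. So (E2) fails with probability at most $\delta/4$.

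*(E3) If $\mu_t(x)=W(x)$ and $D(x)>0$, then $\mu_t(B_x\setminus\{x\})\le15U_x$, where $U_x=F/D(x)^2$.* Fix $x$ and put $\lambda=T/(800U_x)$. Every $y\in B_x$ has $\sigma(y)\ge9/(16U_x)$. By (3), either $W(y)=1$ or $\lambda W(y)\le1$. In both cases $\mathbf Ee^{\lambda\mu(y)}\le e^{2\lambda}$.

The quantity $\mu_t(x)\exp(\lambda\mu_t(B_x\setminus\{x\}))$ is convex in each weight separately, and a step changes at most one weight. So it is a submartingale. By independence and (1), its terminal mean is at most $e^{4\lambda U_x}$. Doob's inequality bounds the failure probability for $x$ by $e^{-11\lambda U_x}/W(x)$. By (3), the sum over $x$ is at most $kTe^{-T/100}\le\delta/4$. This proves the claim.

**No unspoiled point is tossed at its cap.** Assume (E1)–(E3), and consider the first such toss, say of $x\in X_a$. By (a), $x$ was safe at an earlier time $t$ with $\omega_t(x)=W(x)$. At that time $\omega_t=\mu_t$ on all unspoiled points. So (E1), (E2) and (2) give
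$$\mathrm{OPT}(\omega_t)\le2\,\mathrm{OPT},\qquad\omega_t(X_a)\le3n_a .$$
Put $v=TW(x)$. Safety provides $r$ with $\omega_t(B(x,r))\ge v$ and $vr^2\le2F$.

First, $vD(x)^2\le32F$. This is immediate if $D(x)\le4r$. Otherwise $B_x\setminus\{x\}$ has $\omega_t$-weight at least $v-W(x)\ge v/2$. Its unspoiled points weigh at most $15U_x$ by (E3), and its spoiled points weigh at most $U_x$ by (E2). Hence $v\le32U_x$.

Second, $v\le200n_a$. The ball $B(x,r)$ lies within distance $r+D(x)\le\sqrt{50F/v}$ of $a$. If $v>200n_a$, then by (1) all its points belong to $X_a$. This also holds when $F=0$. But then $v\le\omega_t(X_a)\le3n_a$, which is impossible.

Together these give $TW(x)\sigma(x)\le200$, contradicting the definition of $W(x)$.

**Conclusion.** When the process ends, $\mu_t=\omega_t$ on unspoiled points and $\mu_t=\omega^*$ on spoiled points. Let $w$ be $\omega_t$ with any spoiled points deleted. By (2) and (E2),
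$$|\phi_C(w)-\phi_C(\mu_t)|\le14Z_t\phi_C\le\varepsilon\phi_C/2 .$$
Together with (E1), this proves the theorem. □

### A.3 Proof of Lemma A.1

We use two standard tools, for $q\ge2$.

*Linear classes* (cf. [Zha02]). Given at most $q$ vectors $z_i$ in the unit ball and $0<\alpha\le1$, the unit ball splits into $\exp(O(\alpha^{-2}\log q))$ classes, on each of which every $\langle z_i,c\rangle$ varies by at most $2\alpha$. To see this, start from $c'=0$. While some $|\langle z_i,c-c'\rangle|>\alpha$, add $\pm\alpha z_i$ to $c'$, with the sign of that inner product. Each step lowers $\|c-c'\|^2$ by at least $\alpha^2$. Classify $c$ by its sequence of steps.

*Chaining.* Suppose $\mathcal U\subset\mathbb R^q$ consists of vectors of norm $O(\nu)$. Suppose also that, for each $\alpha\in[q^{-1/2},1]$, it splits into $\exp(O(k\alpha^{-2}\log q))$ classes of diameter $O(\alpha\nu)$. Then for independent random signs $\xi$,
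$$\Big\|\sup_{u\in\mathcal U}|\langle\xi,u\rangle|\Big\|_{L_\ell}=O(\nu\sqrt k\,\Gamma),\qquad\Gamma=\log^{3/2}q+\sqrt\ell.\tag{4}$$
This is Dudley's argument. The link at scale $\alpha=2^{-j}$ contributes $O(\nu\sqrt{k\log q}+\alpha\nu\sqrt\ell)$, and the remainder after the last scale is $O(\nu)$ by Cauchy–Schwarz.

**Reduction to a signed sum.** Only points with $W(x)>1$ are random. For them, (3) bounds both $\mu(x)/n_{a(x)}$ and $\mu(x)D(x)^2/\mathrm{OPT}$ by $400/T$. By Bernstein's inequality, each of the sums $\mu(X_a)/n_a$ and $\sum_x\mu(x)D(x)^2/\mathrm{OPT}$ deviates from its mean by $O(\sqrt{\ell/T})$ in $L_{2\ell}$. Taking the maximum over $a$ costs a factor $(2k)^{1/(2\ell)}\le2$. This proves the bound on $\beta$. It also shows that
$$M=1+\beta(\mu)+\sum_x\mu(x)D(x)^2/\mathrm{OPT}$$
has $\|M\|_{L_{2\ell}}=O(1)$.

Let $S=\{x:W(x)>1,\ \mu(x)>0\}$ and $q=|S|+2$. By (3), $\mathbf Eq\le e^\ell$. Thus $\Pr[\ln q>\ell+t]\le e^{-t}$, which gives $\|\Gamma\|_{L_{2\ell}}=O(\ell^{3/2})$.

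Given $C=\{c_1,\dots,c_k\}$, put $h_a=D(a,C)$ and $g_C(x)=D(x,C)^2-h_{a(x)}^2$. By (2), the terms $h_a^2$ contribute at most $6\beta(\mu)$ to the error. If $\mathrm{OPT}=0$, then $g_C=0$ and we are done. Otherwise, symmetrization bounds the $L_\ell$ norm of the remaining error by twice that of
$$\sup_C\frac1{\phi_C}\Big|\sum_{x\in S}\xi_x\,\mu(x)\,g_C(x)\Big|.\tag{5}$$
Condition on $\mu$, and let $\theta=\min(k,T)^{1/4}$. Call $x\in S$ *near* if $h_{a(x)}\le\theta D(x)$, and *far* otherwise. In each cluster this is a threshold on $D(x)$, so there are at most $q^{2k}$ possible sets of near points.

**Near points.** We treat the two terms of $g_C$ separately. Take $y_x=x$ for all $x$, or $y_x=a(x)$ for all $x$. Let $u_x=\mu(x)D(y_x,C)^2/\phi_C$ for near $x$, and $u_x=0$ otherwise. A near point has $D(y_x,C)\le2\theta D(x)$, so (3) gives
$$u_x\le\zeta:=1600\,\theta^2/(kT)\le1 .$$
By (2), $\sum_xu_x=O(M)$. Hence $\|u\|=O(\nu)$ with $\nu=\sqrt{\zeta M}$.

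Let $o_j$ be the point closest to $c_j$ among the $y_x$, $x\in S$, and let $\lambda=(\zeta\phi_C)^{-1/2}$. Define
$$P_{xj}=\lambda\sqrt{\mu(x)}\,\|y_x-o_j\|,\qquad Q_{xj}=\lambda\sqrt{\mu(x)}\,\|c_j-o_j\| .$$
Let $I_{xj}$ be the inner product of the directions of $y_x-o_j$ and $c_j-o_j$, where a zero vector has direction zero. Then
$$V_{xj}:=\lambda^2\mu(x)\|y_x-c_j\|^2=P_{xj}^2+Q_{xj}^2-2P_{xj}Q_{xj}I_{xj}.$$
For near $x$ we have $u_x=\zeta\min_jV_{xj}$. The choice of $o_j$ gives $Q_{xj}\le\sqrt{V_{xj}}$ and $P_{xj}\le2\sqrt{V_{xj}}$.

Classify $C$ by its set of near points and, for each $j$, by:

- the point $o_j$;
- the linear class of the direction of $c_j-o_j$, relative to the directions of the $y_x-o_j$;
- the lists $(\lfloor q\min(P_{xj},3)\rfloor)_x$ and $(\lfloor q\min(Q_{xj},3)\rfloor)_x$.

Given $o_j$, each list is a coordinatewise monotone function of one real parameter, so it takes at most $3q^2+1$ values. There are thus $\exp(O(k\alpha^{-2}\log q))$ classes.

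Let $C$ and $C'$ share a class. Let $x$ be near, and let $j$ attain its minimum for $C$. Then $V_{xj}\le1$, so $P_{xj}$ and $Q_{xj}$ change by at most $1/q$ on passing to $C'$. Also $I_{xj}$ changes by at most $2\alpha$. Therefore
$$V'_{xj}\le(1+8\alpha)V_{xj}+O(1/q).$$
By symmetry, $|u_x-u'_x|\le8\alpha(u_x+u'_x)+O(\zeta/q)$. So $\|u-u'\|=O(\alpha\nu)$ for $\alpha\ge q^{-1/2}$. By (4), near points contribute $O(M\Gamma\theta/\sqrt T)$ to the conditional $L_\ell$ norm of (5).

**Far points.** A far point of $X_a$ has $|g_C(x)|\le3h_a^2/\theta$. By (2), far points contribute $O(M/\theta)$. If $k>T$, this equals $O(M\theta/\sqrt T)$.

Now suppose $k\le T$. Fix $a$, let $h=h_a$, and let $r\le h/\theta$ be the largest $D(x)$ among the far points of $X_a$. Clusters with no far points, or with $r=0$, contribute nothing. With $z_x=(x-a)/r$,
$$\frac{g_C(x)}{hr}=\min_j\Big(\frac rh\|z_x\|^2-2\Big\langle z_x,\frac{c_j-a}h\Big\rangle+\frac{\|c_j-a\|^2-h^2}{hr}\Big).$$
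For a far point, only centers with $h\le\|c_j-a\|\le h+2r$ can attain the minimum. The right side is therefore a minimum $G(z_x)$ of at most $k$ linear functions of $(\|z_x\|^2,z_x,1)$, whose coefficient vectors have norm at most $9$.

Let $\mathcal U$ consist of the vectors with entries $\mu(x)G(z_x)/n_a$ on $\{x\in S\cap X_a:D(x)\le r\}$ and zeros elsewhere. Here $(a,r)$ ranges over its at most $q$ possible values, and $G$ ranges over all such minima. By (3),
$$\sum_{x\in S\cap X_a}(\mu(x)/n_a)^2\le400M/T .$$
Applying linear classes to each of the $k$ functions shows that (4) holds for $\mathcal U$ with $\nu=\sqrt{M/T}$. Since $hr\le h^2/\theta$, inequality (2) bounds the far part of (5) by $(6/\theta)\sup_{\mathcal U}|\langle\xi,u\rangle|$. As $\sqrt k=\theta^2$, its conditional norm is again $O(M\Gamma\theta/\sqrt T)$.

**Conclusion.** Hölder's inequality gives $\|M\Gamma\|_{L_\ell}=O(\ell^{3/2})$, and the choice of $T$ gives $\theta/\sqrt T\le\varepsilon\ell^{-7/4}$. Hence
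$$\|\mathrm{err}(\mu)\|_{L_\ell}=O\big(\sqrt{\ell/T}+\varepsilon\ell^{-1/4}\big)\le\varepsilon/4$$
when $c_0$ is large enough. □
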